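\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathrm{E}}
\newcommand{\DQ}{\bar\Delta_{\mathrm Q}}
\newcommand{\Dopt}{\bar\Delta^{*}}
\newcommand{\Dpow}{\bar\Delta^{\circ}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{How Far Is LCFS-Q from Optimal? Worst-Case Age of Synchronization for Poisson Sources with Unequal Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A server that keeps many remote copies up to date must decide which source to serve next. The LCFS-Q strategy stores the newest packet of each source and serves the sources in the order in which they lost synchronization. It has been recommended for systems that need a small age of synchronization (AoS) and have very different update rates. In this paper, we compare it with the best causal policy. We consider $M$ Poisson sources, a common exponential service time, and a server that sleeps when the queue is empty and wakes at the next arrival at no cost. Let $R(M,\kappa)$ be the worst-case ratio of the total average AoS of LCFS-Q to the optimum, over all loads and all update rates within a factor $\kappa$ of each other. We prove that $R(M,1)=1$, that $R(M,\kappa)$ tends to $(1+\kappa)^2/(4\kappa)$ as $M\to\infty$ for fixed $\kappa$, and that $R(M,\kappa)=\Theta(\min\{\kappa,M^{2/5}\})$ uniformly in $M$ and $\kappa$. The same holds if the competing policy may use no more power than LCFS-Q. These results assume that a new packet keeps the queue position of the packet it replaces. If it goes to the tail instead, the worst-case ratio is $\Omega(M^{\kappa-1})$ for every fixed $\kappa>1$.
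\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{aches}, replicated databases and monitoring services hold copies of data that change at random times. The age of synchronization (AoS) \cite{zhong} measures how long such a copy has been out of date. When many sources share one server, the order of service affects both the AoS and the energy that the server spends.

Gong and Huang \cite{gong} compared three last-come-first-serve (LCFS) packet management strategies for such a server. The one with preemption and queueing, LCFS-Q, holds the newest packet of every unsynchronized source in a common queue. From formulas and numerical results for up to three sources, they recommend it when freshness matters and the arrival rates differ widely. The two competing strategies, however, can discard the only pending packet of a source. This leaves open how LCFS-Q compares with the best possible policy.

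There is a reason to expect a gap. While a source waits, its updates merge into one packet, so delaying a source removes work from the system. Delaying a fast source removes more work than delaying a slow one, and LCFS-Q makes no use of this difference. In this paper, we determine how much that costs in the worst case.

\subsection{Related Work}
For AoS in slotted broadcast networks, Tang et al.\ \cite{tang} derived a lower bound by relaxing the capacity constraint and proposed a Whittle index policy. They observed that rarely updated sources should be served at a smaller AoS. He et al.\ \cite{he} gave a policy that is asymptotically optimal when the number of simultaneous transmissions grows in proportion to the number of sources. Lemma~\ref{lem:any}(ii) below is the continuous-time form of the relaxation in \cite{tang}. It is not enough for our purpose, because the resulting bound is zero whenever the total load is at most one.

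For the age of information (AoI), serving the oldest source is optimal in symmetric networks \cite{kadota} and under synchronized arrivals \cite{sun}. Performance guarantees for unequal sources appear in \cite{kadota,saurav}. Gamgam and Akar \cite{gamgam} computed the AoI distribution under a first-source-first-serve rule that is close to LCFS-Q. AoI grows even when a copy is correct, so ratio bounds for AoI do not carry over to AoS.

The total AoS is a sum of squared delays. For that objective, first-come-first-serve is within a constant factor of optimal when job sizes are comparable and release times are fixed in advance \cite{kuo}. Here the release times depend on the schedule, and no such constant exists. The underlying model is the finite-source queue, whose product form is classical \cite{bcmp,kelly}. To our knowledge, the worst-case AoS ratio of LCFS-Q, or of oldest-first service, has not been determined before.

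\subsection{Main Results}
We use the setting adopted in \cite{gong} for three or more sources: Poisson updates, a common exponential service time, and the ideal sleep model with wake-up at the first arrival. A replacing packet keeps its predecessor's position unless stated otherwise. Let $R(M,\kappa)$ be the worst-case ratio of the total AoS of LCFS-Q to the optimum, for $M$ sources whose rates differ by a factor of at most $\kappa$. The contributions are as follows.

\begin{itemize}
\item With equal rates, LCFS-Q is optimal among all causal policies, for every $M$ and every load (Theorem~\ref{thm:equal}).
\item For fixed $\kappa$, $R(M,\kappa)$ converges to the Kantorovich constant $(1+\kappa)^2/(4\kappa)$ as $M\to\infty$ (Theorem~\ref{thm:kant}). The limit is approached in slight overload.
\item For all $M$ and $\kappa$, $R(M,\kappa)$ is within absolute constant factors of $\min\{\kappa,M^{2/5}\}$ (Theorem~\ref{thm:order}). For unrestricted rates, the ratio is therefore $\Theta(M^{2/5})$.
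\item If a replacing packet goes to the tail of the queue, the worst-case ratio is $\Omega(M^{\kappa-1})$ for every fixed $\kappa>1$. With unrestricted rates, it is infinite already for three sources (Theorem~\ref{thm:tail}).
\end{itemize}

The upper bounds hold against policies with unlimited power. The lower bounds in Theorems~\ref{thm:kant} and~\ref{thm:order} use policies that consume no more power than LCFS-Q, so the loss in freshness buys no energy.

Section~\ref{sec:model} gives the model and Section~\ref{sec:frame} develops the tools. Section~\ref{sec:results} proves the theorems, with two lemmas for critical load deferred to the appendices. Section~\ref{sec:num} evaluates the bounds on examples, and Section~\ref{sec:concl} concludes.

\section{System Model}\label{sec:model}
Sources $1,\dots,M$ generate updates according to independent Poisson processes of rates $\lambda_i>0$. We write $\Lambda_j=\sum_i\lambda_i^j$ and $\Lambda=\Lambda_1$. Service times are exponential, and time is scaled so that the service rate is one. All sources are synchronized at time $0$.

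\begin{definition}[\cite{zhong}]
A source is synchronized if the receiver holds its newest update, and then its AoS $\Delta_i(t)$ is zero. Otherwise, $\Delta_i(t)$ is the time since the source last lost synchronization.
\end{definition}

Let $S(t)$ be the set of unsynchronized sources, and put
\[
K(t)=|S(t)|,\qquad X(t)=\sum_i\Delta_i(t),\qquad \alpha(t)=\sum_{i\notin S(t)}\lambda_i .
\]
Let $\xi_i(t)$ be the time since the latest update of source $i$, with the update processes extended to negative times. At each $t$, the $\xi_i(t)$ are independent exponential variables of rates $\lambda_i$. For $i\in S(t)$ we have $\Delta_i(t)\ge\xi_i(t)$.

\subsection{Causal Policies and Power}
Since service is memoryless, we represent it by an independent Poisson clock of rate one. At each tick, the source in service, if any, becomes synchronized. A \emph{policy} chooses at each time one source in $S(t)$ to serve, or none. It may use the rates, the whole past and independent randomness, and it may preempt. Sleeping and packet dropping are covered, because both amount to declining to serve. The total average AoS is
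\[
\bar\Delta=\limsup_{T\to\infty}\frac1T\,\E\int_0^T X(t)\,dt .
\]
In the ideal sleep model, the server draws power $P_{\rm B}$ while serving and $P_{\rm S}\le P_{\rm B}$ otherwise, and switching is free. The average power is thus a nondecreasing function of the fraction of time spent serving.

\subsection{The LCFS-Q Strategy}
Under LCFS-Q, a source joins the tail of a queue when it loses synchronization. Its later updates replace its packet in place. The server works on the head whenever the queue is nonempty, so it always serves the source with the largest AoS.

The verbal description in \cite{gong} sends a replacing packet to the tail. The three-source formulas there are those of replacement in place, as \eqref{eq:closed} shows. We reserve the name LCFS-Q for the latter rule and treat the former in Section~\ref{sec:tail}.

Let $\DQ$ be the total average AoS of LCFS-Q. Let $\Dopt$ be the infimum of $\bar\Delta$ over all policies, and $\Dpow$ the infimum over those using no more average power than LCFS-Q. Then $\Dopt\le\Dpow\le\DQ$.

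\begin{definition}
For $1\le\kappa\le\infty$, let
\[
R(M,\kappa)=\sup\Big\{\DQ/\Dopt:\ \max_i\lambda_i\le\kappa\min_i\lambda_i\Big\},
\qquad C_\kappa=\frac{(1+\kappa)^2}{4\kappa},
\]
with $C_\infty=\infty$. Define $R^\circ(M,\kappa)$ in the same way with $\Dpow$ in place of $\Dopt$.
\end{definition}

Since $1\le R^\circ\le R$, we prove upper bounds for $R$ and lower bounds for $R^\circ$.

\section{Analysis Framework}\label{sec:frame}
We repeatedly use a standard comparison. If $p,p'$ are laws on the nonnegative integers and $\beta_k\ge0$, then
\begin{equation}\label{eq:dom}
p_{k+1}\ge\beta_kp_k\ \text{ and }\ p'_{k+1}\le\beta_kp'_k\ \text{ for all }k
\quad\Longrightarrow\quad p\text{ stochastically dominates }p'.
\end{equation}
Indeed, once $p_k\ge p'_k$, the same holds at all larger indices.

\subsection{Constraints on an Arbitrary Policy}
Fix a policy with $V=\bar\Delta<\infty$. Take a sequence of horizons $T\to\infty$ that attains the upper limit and along which the finitely many averages used below converge. Write $\av{Y}=\lim T^{-1}\E\int_0^TY(t)\,dt$ and $\|Y\|=\av{Y^2}^{1/2}$. Define
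\[
p_k=\av{\mathbf 1_{K=k}},\qquad y_i=\av{\mathbf 1_{i\in S}},\qquad g_i=\lambda_i(1-y_i),\qquad U=\sqrt{2V}.
\]
Thus $g_i$ is the rate at which source $i$ loses synchronization.

\begin{lemma}\label{lem:any}
The following hold.
\begin{enumerate}
\item[(i)] $\av{\alpha\mathbf 1_{K=k}}\le p_{k+1}$ for all $k$. In particular, $\sum_ig_i\le1-p_0$.
\item[(ii)] Each $g_i$ is positive, and $d_i:=1/g_i-1/\lambda_i=y_i/g_i$ satisfies $\sum_ig_id_i^2\le U^2$.
\item[(iii)] $\av{K(K+1)}\le U^2$, with equality for LCFS-Q.
\item[(iv)] The number $s=1-\sum_ig_i(1-y_i)$ satisfies $s\ge1/(1+2U)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(i) The numbers of jumps of $K$ from $k$ to $k+1$ and from $k+1$ to $k$ differ by at most one. Their intensities are $\alpha\mathbf 1_{K=k}$ and at most $\mathbf 1_{K=k+1}$.

(ii) Suppose that source $i$ is unsynchronized during $n_i$ intervals of $[0,T]$, of total length $Y_i$. An interval of length $x$ contributes $x^2/2$ to $\int\Delta_i$, so $Y_i^2\le2n_i\int_0^T\Delta_i$. By Cauchy--Schwarz, $(\E Y_i)^2\le2\,\E n_i\,\E\int_0^T\Delta_i$. Hence $y_i^2\le2g_i\av{\Delta_i}$. This rules out $g_i=0$, which would mean $y_i=1$. Divide by $g_i$ and sum.

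(iii) The function $H=\sum_{i\le j}\min(\Delta_i,\Delta_j)$ grows at rate $K(K+1)/2$. When source $j$ is synchronized, $H$ drops by $\sum_i\min(\Delta_i,\Delta_j)\le X$, with equality if $j$ has the largest AoS. Thus
\[
\E H(T)\ge\E\int_0^T\big(K(K+1)/2-X\big)\,dt,
\]
with equality for LCFS-Q. Since $H\le MX$ and $\Delta_i(T)^2\le2\int_0^T\Delta_i$, we have $\E H(T)=O(\sqrt T)$. Divide by $T$. For LCFS-Q, $V$ is finite because each source waits for at most $M$ ticks.

(iv) Let $w_k=\av{\mathbf 1_{K=k}\sum_{i\notin S}g_i}$. We have $w_k\le p_k$ since $\sum_i g_i\le1$. We also have $w_k\le p_{k+1}$, by (i) and $g_i\le\lambda_i$. For every $j$, therefore,
\[
1-s=\sum_kw_k\le\sum_{k<j}p_k+\sum_{k\ge j}p_{k+1}=1-p_j .
\]
So a variable with law $p$, plus an independent uniform variable on $[0,1]$, has density at most $s$ on $[0,\infty)$. Its mean $\av K+1/2$ is then at least $1/(2s)$. Finally, $\av K\le U$ by (iii).
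\end{IEEEproof}

\subsection{LCFS-Q with Hold-off Times}
Let $e_k(\lambda)$ be the $k$th elementary symmetric polynomial of the rates. Put
\[
Z(\lambda)=\sum_{k=0}^Mk!\,e_k(\lambda),\qquad q_k(\lambda)=\frac{k!\,e_k(\lambda)}{Z(\lambda)} .
\]
Throughout, $L$ denotes a variable with law $q(\lambda)$, and $\|L\|_j=(\E L^j)^{1/j}$. The policies that will beat LCFS-Q make source $i$ wait for a \emph{hold-off time} of mean $h_i$ before it joins the queue.

\begin{lemma}\label{lem:hold}
For all rates,
\begin{equation}\label{eq:closed}
\DQ=\tfrac12\E[L(L+1)].
\end{equation}
If $\Lambda<1$, then $\DQ\le\Lambda/(1-\Lambda)^2$. Moreover, let $h_i\ge0$ and $r_i=\lambda_i/(1+\lambda_ih_i)$, and suppose that $v=\sum_ir_i<1$. Then
\begin{equation}\label{eq:hold}
\sqrt{2\Dpow}\le\Big(\sum_ir_ih_i^2\Big)^{1/2}+\frac{\sqrt2}{1-v}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let the hold-off time $B_i$ consist of $\nu$ exponential stages of mean $h_i/\nu$, or of no stage if $h_i=0$. Count the synchronized period as an initial stage of mean $1/\lambda_i$. The ordered queue and the stages of the sources outside it form a finite irreducible Markov chain.

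We verify its product form \cite{bcmp,kelly}. Give each state a weight equal to the product of the mean durations of the current stages of the sources outside the queue. For each such source, the flow out of the state by completion of its stage equals the flow into the state by the start of that stage. Both are the weight with that source's factor removed. If the queue is nonempty, the flow out by a tick equals the flow in by the arrival of the last source in the queue. Both are the weight itself. The weights are therefore stationary.

Summing over stages, the queue $(i_1,\dots,i_k)$ has probability $r_{i_1}\cdots r_{i_k}/Z(r)$. So the queue length has law $q(r)$. Taking $h=0$ and using Lemma~\ref{lem:any}(iii) gives \eqref{eq:closed}. Since $(k+1)e_{k+1}(r)\le v\,e_k(r)$, comparison with a geometric law through \eqref{eq:dom} gives
\begin{equation}\label{eq:geom}
\sum_kk(k+1)q_k(r)\le\frac{2v}{(1-v)^2}\qquad(v<1).
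\end{equation}
For $h=0$ this is the second claim.

Source $i$ joins the queue at rate $\gamma_i=r_i\Pr(i\text{ is outside the queue})\le r_i$. Let $W_i$ be its stationary sojourn time there, including service. The proof of Lemma~\ref{lem:any}(iii), applied to the times since joining the queue, shows that $\sum_i\gamma_i\E W_i^2$ equals the left side of \eqref{eq:geom}. By Minkowski's inequality,
\[
\sqrt{2\bar\Delta}=\Big(\sum_i\gamma_i\E(B_i+W_i)^2\Big)^{1/2}
\le\Big((1+1/\nu)\sum_ir_ih_i^2\Big)^{1/2}+\frac{\sqrt2}{1-v}.
\]
The busy fraction is $1-1/Z(r)\le1-1/Z(\lambda)$, so this policy uses no more power than LCFS-Q. Let $\nu\to\infty$.
\end{IEEEproof}

For $M=3$, \eqref{eq:closed} reads $(e_1+6e_2+36e_3)/(1+e_1+2e_2+6e_3)$. This is the LCFS-Q formula of \cite{gong}, summed over the three sources.

\subsection{The Load at a Common Delay}
If every source were delayed by exactly $t$, the offered load would be
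\[
\phi(t)=\sum_i\frac{\lambda_i}{1+\lambda_it}.
\]
The function $\phi$ decreases and $t\phi(t)$ increases. Cauchy--Schwarz gives $-\phi'\ge\phi^2/M$, so
\begin{equation}\label{eq:recip}
1/\phi(t+t')\ge1/\phi(t)+t'/M\qquad(t,t'\ge0).
\end{equation}
The AoS of LCFS-Q is governed by the point where $\phi$ crosses one.

\begin{lemma}\label{lem:phi}
Let $D\ge0$ and $\sigma>0$.
\begin{enumerate}
\item[(i)] If $\phi(D)\le1-\sigma$, then $\sqrt{2\DQ}\le D+\sqrt2/\sigma$ and $\|L\|_4\le D+3/\sigma$.
\item[(ii)] If $\phi(D)\ge1+\sigma$, then $\sqrt{2\DQ}\ge D-1/\sigma-1$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $\tau$ be a sum of $L+1$ independent unit exponential variables. Then $\E\tau^j=\E[(L+1)\cdots(L+j)]$. The density of $\tau$ is $e^{-t}\prod_i(1+\lambda_it)/Z(\lambda)$, whose logarithmic derivative is $\phi(t)-1$.

In case (i), this derivative is at most $-\sigma$ beyond $D$. Hence $(\tau-D)^+$ is stochastically dominated by an exponential variable of rate $\sigma$. The claims follow from $2\DQ\le\E\tau^2$, $\E L^4\le\E\tau^4$ and $24^{1/4}<3$. In case (ii), the same domination holds for $(D-\tau)^+$, and $\sqrt{2\DQ}\ge\E L=\E\tau-1$.
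\end{IEEEproof}

We next compare unequal delays with a common delay. We need Kantorovich's inequality \cite{kant}: for weights $r_i>0$ with sum $v$ and numbers $f_i\in[a,\kappa a]$, $a>0$,
\begin{equation}\label{eq:kant}
v\sum_ir_if_i^2\le C_\kappa\Big(\sum_ir_if_i\Big)^2 .
\end{equation}
To see this, sum $r_i(f_i-a)(\kappa a-f_i)\ge0$ to obtain
$(1+\kappa)a\sum r_if_i\ge\sum r_if_i^2+\kappa a^2v\ge2a(\kappa v\sum r_if_i^2)^{1/2}$.

\begin{lemma}\label{lem:common}
Let $h_i\ge0$ and $r_i=\lambda_i/(1+\lambda_ih_i)$. Suppose that $v=\sum_ir_i\le1$ and $\sum_ir_ih_i^2\le A^2$, with $A>0$. Then
\begin{enumerate}
\item[(i)] $\phi(D)\le v+A^2/(4D^2)$ for every $D>0$;
\item[(ii)] $\phi(\sqrt{C_\kappa}\,A)\le\sqrt v$ if the rates are within a factor $\kappa<\infty$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Put $f_i=\lambda_i/(1+\lambda_iD)$. Since $1/r_i-1/f_i=h_i-D$,
\[
\phi(D)-v=\sum_ir_if_i(h_i-D).
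\]
Part (i) follows from $f_i\le1/D$ and $h_i-D\le h_i^2/(4D)$. For (ii), take $D=A\sqrt{C_\kappa/v}$. The $f_i$ are also within a factor $\kappa$, so Cauchy--Schwarz and \eqref{eq:kant} give
\[
\sum_i r_if_ih_i\le A\Big(\sum_i r_if_i^2\Big)^{1/2}\le D\sum_i r_if_i .
\]
Thus $\phi(D)\le v$. As $t\phi(t)$ increases, $\phi(\sqrt vD)\le\phi(D)/\sqrt v\le\sqrt v$.
\end{IEEEproof}

\section{Worst-Case Analytical Results}\label{sec:results}
We treat equal rates first, then rates of bounded ratio, and then arbitrary rates. The last subsection concerns replacement at the tail.

\subsection{Equal Rates}
\begin{theorem}\label{thm:equal}
For every $M$, $R(M,1)=R^\circ(M,1)=1$.
\end{theorem}

\begin{IEEEproof}
Let $\lambda$ be the common rate. Lemma~\ref{lem:any}(i) gives $p_{k+1}\ge(M-k)\lambda p_k$ for $k\le M$, and $q$ satisfies these relations with equality. By \eqref{eq:dom}, $p$ dominates $q$. Lemma~\ref{lem:any}(iii) and \eqref{eq:closed} now give $V\ge\DQ$.
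\end{IEEEproof}

\subsection{Rates within a Fixed Factor}
Let $1<\kappa<\infty$, and consider any policy with finite AoS. Lemma~\ref{lem:common}(ii) with $h_i=d_i$, $r_i=g_i$ and $A=U$ gives $\phi(\sqrt{C_\kappa}U)\le1$. By \eqref{eq:recip},
\[
\phi\big(\sqrt{C_\kappa}U+\sqrt M\big)\le1-\frac1{1+\sqrt M}\le1-\frac1{2\sqrt M}.
\]
Lemma~\ref{lem:phi}(i) then yields
\begin{equation}\label{eq:star}
\sqrt{2\DQ}\le\sqrt{C_\kappa}\,U+4\sqrt M,\qquad \|L\|_4\le\sqrt{C_\kappa}\,U+7\sqrt M .
\end{equation}

The error $4\sqrt M$ is too large near critical load, where $U$ can be of order $\sqrt M$ or smaller. There, a policy can also gain by reacting to random fluctuations of the queue. To control this gain, define
\[
b=\Lambda_2/\Lambda,\qquad u_i=\lambda_i/b-1,\qquad \eta(t)=\sum_{i\in S(t)}u_i,
\]
so that $\alpha=\Lambda-b(K+\eta)$. The process $\eta$ measures how far the waiting sources are biased toward fast ones. The next two lemmas bound the benefit and the cost of this bias. They are proved in Appendices~\ref{app:couple} and~\ref{app:cost}.

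\begin{lemma}\label{lem:couple}
If the rates are within a factor $\kappa$, every policy with finite AoS satisfies
\[
\|L\|_2\le\|K\|+\|\eta\|+\kappa\|L\|_4^2/M+1 .
\]
\end{lemma}

\begin{lemma}\label{lem:cost}
Let $1<\kappa<\infty$ and $0<\eps<1/3$. There is a constant $B=B(\kappa,\eps)$ such that, if the rates are within a factor $\kappa$ and $\Lambda\le1+\eps$, every policy with finite AoS satisfies
\[
(1-3\eps)\Big(\|K\|^2+\frac{\|\eta\|^2}{C_\kappa-1}\Big)\le U^2+B .
\]
\end{lemma}

\begin{theorem}\label{thm:kant}
For every fixed $\kappa\in[1,\infty)$,
\[
\lim_{M\to\infty}R(M,\kappa)=\lim_{M\to\infty}R^\circ(M,\kappa)=\frac{(1+\kappa)^2}{4\kappa}.
\]
\end{theorem}

\begin{IEEEproof}
By Theorem~\ref{thm:equal}, we may assume $\kappa>1$.

\emph{Upper bound.} Take any sequence of systems with $M\to\infty$, and policies with finite AoS $V$. We show that $\limsup\DQ/V\le C_\kappa$, passing to subsequences as needed. If $V/M\to\infty$, this follows from \eqref{eq:star}. So assume that $V=O(M)$.

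Since $\lambda_i\le\kappa\Lambda/M$, we have $\alpha\ge\Lambda(1-\kappa K/M)^+$. Also $\av\alpha\le1$ and $\av K\le U=o(M)$. We may therefore assume that $\Lambda\to\rho\in[0,1]$. By Lemma~\ref{lem:any}(i) and \eqref{eq:dom}, $p$ dominates the law
\[
p'_k\ \propto\ \Lambda^k\prod_{j=0}^{k-1}(1-\kappa j/M)^+ .
\]
Hence $V\ge\sum_k\frac12k(k+1)p'_k$. If $\rho<1$, dominated convergence shows that this sum, divided by $\Lambda$, tends to $(1-\rho)^{-2}$. Since $\DQ\le\Lambda/(1-\Lambda)^2$, we get $\limsup\DQ/V\le1$.

If $\rho=1$, then $p'_k\to0$ for each $k$, so $U\to\infty$. By \eqref{eq:star}, $\|L\|_4^2/M=O(1)$. Using \eqref{eq:closed}, Lemma~\ref{lem:couple}, Cauchy--Schwarz and Lemma~\ref{lem:cost} in turn, we obtain for large $M$
\begin{align*}
\sqrt{2\DQ}&\le\|L\|_2+\tfrac12\le\|K\|+\|\eta\|+O(1)\\
&\le\sqrt{C_\kappa}\Big(\|K\|^2+\frac{\|\eta\|^2}{C_\kappa-1}\Big)^{1/2}+O(1)
\le\Big(\frac{C_\kappa(U^2+B)}{1-3\eps}\Big)^{1/2}+O(1).
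\end{align*}
Divide by $U$, let $M\to\infty$, and then let $\eps\to0$.

\emph{Lower bound.} Give $\lfloor M/(1+\kappa^2)\rfloor$ sources the rate $\kappa\lambda$ and the others the rate $\lambda$. Choose $\lambda$ so that $\Lambda=1+\delta$, where $\delta=M^{-1/4}$. Then $\Lambda_j=\Theta(M^{1-j})$ and
\[
\frac{\Lambda\Lambda_3}{\Lambda_2^2}\to\frac{(\kappa^2+\kappa)(\kappa^2+\kappa^3)}{(2\kappa^2)^2}=C_\kappa .
\]
Fix $\eps\in(0,1)$. Since $\phi(t)\ge\Lambda-\Lambda_2t$, we can apply Lemma~\ref{lem:phi}(ii) with $D=(1-\eps)\delta/\Lambda_2$ and $\sigma=\eps\delta$. It gives
\[
\sqrt{2\DQ}\ge(1-\eps)\delta/\Lambda_2-O(M^{1/4}).
\]
Now use the hold-off times $h_i=\theta\lambda_i$, where $\theta=(1+2\eps)\delta/\Lambda_3$. As $\lambda_ih_i=O(\delta)$, we have $v=\Lambda-\theta\Lambda_3+O(\delta^2)\le1-\eps\delta$ for large $M$. Also $\sum_ir_ih_i^2\le\theta^2\Lambda_3$. By \eqref{eq:hold},
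\[
\sqrt{2\Dpow}\le(1+2\eps)\delta/\sqrt{\Lambda_3}+O(M^{1/4}).
\]
Both leading terms have order $M^{3/4}$. Hence $\liminf\DQ/\Dpow\ge C_\kappa(1-\eps)^2/(1+2\eps)^2$. Let $\eps\to0$.
\end{IEEEproof}

\subsection{Arbitrary Rates}
The constant $C_\kappa$ grows like $\kappa/4$. For a given number of sources, the growth stops when $\kappa$ reaches the order of $M^{2/5}$.

\begin{theorem}\label{thm:order}
Let $M\ge1$, $1\le\kappa\le\infty$ and $m=\min\{\kappa,M^{2/5}\}$. Then
\[
\frac{m}{1152}\le R^\circ(M,\kappa)\le R(M,\kappa)\le676\,m .
\]
\end{theorem}

\begin{IEEEproof}
\emph{Upper bound.} Fix a policy with finite AoS. Suppose first that $U<1/2$, that is, $V<1/8$. Both $y_i$ and $1-p_0$ are at most $\av K\le V$. By Lemma~\ref{lem:any}(i), $\Lambda=\sum_ig_i/(1-y_i)\le V/(1-V)<1/7$. Hence $\DQ\le\Lambda/(1-\Lambda)^2\le2V$.

Now let $U\ge1/2$. We double the mean delays of the policy by taking $h_i=2d_i$, so that $r_i=g_i/(1+y_i)$. Since $1/(1+y)\le1-y/2$ on $[0,1]$,
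\[
v\le\tfrac12\sum_ig_i+\tfrac12\sum_ig_i(1-y_i)\le1-\frac s2,\qquad \sum_ir_ih_i^2\le4U^2 .
\]
Lemma~\ref{lem:common} therefore applies with $A=2U$. We claim that $\phi\le1-s/4$ at each of the points
\[
D_1=2\sqrt{C_\kappa}\,U,\qquad D_2=2U/\sqrt s,\qquad D_3=2(MU^2)^{1/3},
\]
where $D_1$ is omitted if $\kappa=\infty$. For $D_1$, use part (ii) of that lemma and $\sqrt{1-s/2}\le1-s/4$. Part (i) gives $\phi(t)\le1-s/2+U^2/t^2$, which settles $D_2$. For $t=D_3/2$, we have $U^2/t^2=t/M$, so
\[
1/\phi(t)\ge2-\phi(t)\ge1+s/2-t/M .
\]
By \eqref{eq:recip}, $\phi(D_3)\le1/(1+s/2)\le1-s/4$. This proves the claim.

Lemma~\ref{lem:any}(iv) gives $1/s\le4U$. Thus Lemma~\ref{lem:phi}(i), with $\sigma=s/4$, yields
\[
\sqrt{\DQ/V}\le2\min\Big\{\sqrt{C_\kappa},\ 2\sqrt U,\ (M/U)^{1/3}\Big\}+16\sqrt2 .
\]
The smaller of the last two entries is at most their weighted geometric mean,
\[
(2\sqrt U)^{2/5}(M/U)^{1/5}=2^{2/5}M^{1/5}.
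\]
As $C_\kappa\le\kappa$ and $m\ge1$, we conclude that $\sqrt{\DQ/V}\le3\sqrt m+23\le26\sqrt m$.

\emph{Lower bound.} Since $R^\circ\ge1$, assume that $m\ge10$. Put
\[
\eps=2/m\le1/5,\qquad D=\eps M,\qquad n=\lceil10\eps^2M\rceil .
\]
From $M\ge m^{5/2}$ we get $\eps^{5/2}M\ge4\sqrt2$. In particular, $\eps D\ge4$ and $n\le11\eps^2M<M/2$.

Take $n$ fast sources of rate $1/D$, and $M-n$ slow sources of rate $(1-2\eps)/(M-n)$. The slow rate lies in $[1/(2M),2/M]$ and the fast rate is at least $5/M$. So all rates are within a factor $2/\eps=m\le\kappa$. We have
\[
\phi(D)\ge(1-2\eps)^2+\frac n{2D}\ge1+\eps .
\]
Lemma~\ref{lem:phi}(ii) gives $\sqrt{2\DQ}\ge D-2/\eps\ge D/2$.

Give the fast sources the hold-off time $h=n/\eps$ and the slow sources none. A fast source has $r_i\le1/h$, so $v\le1-\eps$ and $\sum_ir_ih_i^2\le n^2/\eps$. By \eqref{eq:hold},
\begin{equation}\label{eq:two}
\sqrt{2\Dpow}\le11\sqrt\eps\,D+\sqrt2/\eps\le12\sqrt\eps\,D .
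\end{equation}
Therefore $\DQ/\Dpow\ge1/(576\eps)=m/1152$.
\end{IEEEproof}

The two terms in \eqref{eq:two} explain the exponent. Under LCFS-Q, a few fast sources impose a delay of order $D=\eps M$ on every source, at a total cost of order $D^2$. Delaying only the fast sources costs order $\eps D^2$. Queueing fluctuations at load $1-\eps$ add order $\eps^{-2}$. These last two costs meet at $\eps\asymp M^{-2/5}$.

\subsection{Replacement at the Tail}\label{sec:tail}
Suppose now that a waiting source moves to the tail whenever it generates an update. A source in service stays in service. Let $R_{\rm tail}(M,\kappa)$ be the worst-case ratio of the total AoS of this rule to $\Dopt$.

\begin{theorem}\label{thm:tail}
For $M\ge3$ and $1\le\kappa<\infty$,
\[
R_{\rm tail}(M,\kappa)\ge\frac{\lfloor M/2\rfloor}{M(M+1)}\prod_{j=2}^{\lceil M/2\rceil}\Big(1+\frac\kappa j\Big).
\]
The right side is $\Theta(M^{\kappa-1})$ for fixed $\kappa$, and it is unbounded in $\kappa$ for fixed $M$.
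\end{theorem}

\begin{IEEEproof}
Take $\ell=\lceil M/2\rceil$ slow sources of rate $\lambda>1$ and $\lfloor M/2\rfloor$ fast sources of rate $\kappa\lambda$. We may assume that the rule has finite AoS $V$. By Lemma~\ref{lem:any}(i),
\[
1-p_M\le\sum_j(1-y_j)=\sum_jg_j/\lambda_j\le1/\lambda .
\]
Match each entry of a source into service, except the first, to the tick that ended the previous service. Ticks that find $K<M$ have rate at most $1/\lambda$.

The waiting sources are ordered by their latest updates. So if a tick finds $K=M$, a fast source $i$ is served next only if $\xi_i$ exceeds the second largest $\xi_j$ among the slow sources. For slow $j$, the variables $e^{-\lambda\xi_j}$ are independent and uniform. Their second smallest value $\omega$ has the $\mathrm{Beta}(2,\ell-1)$ law. The condition on $\xi_i$ therefore has probability
\[
\Pi=\E\,\omega^\kappa=\prod_{j=2}^{\ell}\frac j{j+\kappa}.
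\]
The ticks are independent of the updates, so $g_i\le\Pi+1/\lambda$ for each fast source. By Lemma~\ref{lem:any}(ii),
\[
2V\ge\lfloor M/2\rfloor\,\frac{(1-1/\lambda)^2}{\Pi+1/\lambda}.
\]
On the other hand, $2\Dopt\le2\DQ\le M(M+1)$ by \eqref{eq:closed}. Let $\lambda\to\infty$.
\end{IEEEproof}

\section{Numerical Examples}\label{sec:num}
The figures in this section come directly from the bounds above. For $\kappa=2$, $4$ and $10$, the limit in Theorem~\ref{thm:kant} is $1.125$, $1.5625$ and $3.025$. Thus, with many sources whose rates differ by at most a factor of two, the AoS of LCFS-Q exceeds the optimum by at most about $12.5\%$ at any load.

For widely different rates, take $90{,}000$ sources of rate $10^{-5}$ and $200$ sources of rate $1$. Then $\phi(1600)>1.01$, so Lemma~\ref{lem:phi}(ii) gives $\sqrt{2\DQ}\ge1499$. A hold-off time of $2400$ for the fast sources gives $v\le59/60$. By \eqref{eq:hold},
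\[
\sqrt{2\Dpow}\le\sqrt{480000}+60\sqrt2<778 .
\]
Holding back fewer than one source in $400$ therefore reduces the total AoS by a factor of more than $3.7$, with no increase in power.

\section{Conclusion}\label{sec:concl}
We compared LCFS-Q with all causal policies for Poisson sources, exponential service and ideal sleep. With replacement in place, it is optimal for equal rates. Its worst-case ratio tends to $(1+\kappa)^2/(4\kappa)$ for many sources with rates within a fixed factor $\kappa$, and has order $\min\{\kappa,M^{2/5}\}$ in general. With replacement at the tail, no bound independent of $M$ holds for any $\kappa>1$.

We have not shown that $R(M,\kappa)\le C_\kappa$ for each finite $M$, and the constants in Theorem~\ref{thm:order} are not optimized. The corresponding ratios with a positive wake-up time or wake-up energy are also left for future work.

\appendices
\section{Proof of Lemma~\ref{lem:couple}}\label{app:couple}
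We couple $K$ with a birth--death chain whose stationary law is $q$. The estimate is a discrete analogue of the bound on transport distance by Fisher information for strongly log-concave laws \cite{otto}. The proof below does not use that result.

\emph{Birth rates.} For $0\le k\le M$, let $\beta_k=q_{k+1}/q_k=(k+1)e_{k+1}/e_k$. Let $J_k$ be a random $k$-subset of the sources, drawn with probability proportional to $\prod_{i\in J_k}\lambda_i$. Put $\pi_i^k=\Pr(i\in J_k)$. Then
\[
\beta_k=\E\sum_{i\notin J_k}\lambda_i=\Lambda-\sum_i\lambda_i\pi_i^k .
\]
Exchanging $i$ for $j$ changes the weight of a set by a factor of at most $\kappa$, so $\pi_i^k\le\kappa\pi_j^k$. Summing over $j$ gives $\pi_i^k\le\kappa k/M$. For $k\ge1$, we have $\pi_i^k=\lambda_i(1-\pi_i^{k-1})e_{k-1}/e_k$ and $\sum_i\pi_i^k=k$. Hence
\[
\sum_i\lambda_i\pi_i^k=k\,\frac{\sum_i\lambda_i^2(1-\pi_i^{k-1})}{\sum_i\lambda_i(1-\pi_i^{k-1})}\ge bk\Big(1-\frac{\kappa k}M\Big).
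\]
It follows that
\begin{equation}\label{eq:beta}
\beta_k\le\Lambda-bk+b\kappa k^2/M\qquad(0\le k\le M).
\end{equation}

\emph{Coupling.} Run a process $L(t)$ alongside the policy, starting from $0$. At every tick, it decreases by one if it is positive. When $K$ increases, it increases with probability $\min(1,\beta_L/\alpha)$. It also increases by itself at rate $(\beta_L-\alpha)^+$. Its total birth rate is $\beta_L$, so it is a birth--death chain with limiting law $q$.

Let $W=(L-K)^+$ and $\zeta=|\eta|+\kappa L^2/M$. A tick never increases $W$. When $L\ge K$, the drift of $W^2$ due to births is $\Gamma(\beta_L-\alpha)$, where
\[
\Gamma(x)=\max\big\{(2W+1)x,\ (2W-1)^+x\big\}.
\]
This function is nondecreasing and subadditive. By \eqref{eq:beta} and $\alpha=\Lambda-b(K+\eta)$, we have $\beta_L-\alpha\le b(\zeta-W)$. The drift of $W^2$ is thus at most
\[
\Gamma(b\zeta)+\Gamma(-bW)=b\zeta(2W+1)-bW(2W-1).
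\]
The last expression is also an upper bound when $L<K$, since then $W=0$ and no single jump changes it.

As $W$ is bounded, its square has average drift zero. By Cauchy--Schwarz,
\[
2\|W\|^2\le2\|W\|\,\|\zeta\|+\|\zeta\|+\|W\| ,
\]
which forces $\|W\|\le\|\zeta\|+1$. The lemma follows from $L\le K+W$ and $\|\zeta\|\le\|\eta\|+\kappa\|L\|_4^2/M$.

\section{Proof of Lemma~\ref{lem:cost}}\label{app:cost}
Put $c=C_\kappa-1>0$ and $a_i=(1,u_i/\sqrt c)\in\mathbb R^2$. Since $b$ lies between the smallest and the largest rate, $|a_i|\le A:=(1+\kappa^2/c)^{1/2}$. The definition of $b$, and \eqref{eq:kant} with $r_i=f_i=\lambda_i$, give
\[
\sum_i\lambda_iu_i=0,\qquad \sum_i\lambda_iu_i^2=\Lambda\Big(\frac{\Lambda\Lambda_3}{\Lambda_2^2}-1\Big)\le c\Lambda .
\]
Hence $\sum_i\lambda_i(\theta\cdot a_i)^2\le\Lambda|\theta|^2$ for all $\theta\in\mathbb R^2$. Define
\[
z=\sum_{i\in S}a_i=(K,\eta/\sqrt c),\qquad G(\theta)=\sum_{i=1}^M(\theta\cdot a_i-\xi_i)^+ .
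\]
At every time, and for all $\theta$ simultaneously,
\begin{equation}\label{eq:dual}
X\ge\sum_{i\in S}\xi_i\ge\theta\cdot z-G(\theta).
\end{equation}
The function $G$ depends only on the updates and not on the policy. We bound it uniformly over lattice points.

Fix $\theta\ne0$. Since $\E(w-\xi_i)^+\le\lambda_iw^2/2$ for every real $w$, we have
\[
\E G(\theta)\le m_\theta:=(1+\eps)|\theta|^2/2 .
\]
The terms of $G(\theta)$ are independent and lie in $[0,A|\theta|]$. Let $\chi=\ln(1+\eps)/(A|\theta|)$. On that interval, convexity gives $e^{\chi x}\le1+\eps x/(A|\theta|)$. So $\E e^{\chi G(\theta)}\le\exp(\eps m_\theta/(A|\theta|))$. Using $x^+\le e^{\chi x}/\chi$, we obtain
\[
\E\big(G(\theta)-(1+\eps)m_\theta\big)^+\le\frac1\chi\exp\Big(-\big[(1+\eps)\ln(1+\eps)-\eps\big]\frac{m_\theta}{A|\theta|}\Big).
\]
The bracket is positive, so the right side decays exponentially in $|\theta|$. Therefore
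\[
Y=\sum_{\theta\in\mathbb Z^2\setminus\{0\}}\big(G(\theta)-(1+\eps)m_\theta\big)^+
\]
satisfies $\E Y\le B_0$ at all times, where $B_0$ depends only on $\kappa$ and $\eps$. Since $(1+\eps)^2\le1+3\eps$, we have
\[
G(\theta)\le(1+3\eps)|\theta|^2/2+Y\qquad\text{for every }\theta\in\mathbb Z^2 .
\]

The first coordinate of $z$ is an integer. Choose $\theta$ by rounding the second coordinate toward zero, so that $|\theta|\le|z|$ and $|\theta-z|\le1$. By \eqref{eq:dual},
\[
2X+2Y\ge2\theta\cdot z-(1+3\eps)|\theta|^2=|z|^2-|\theta-z|^2-3\eps|\theta|^2\ge(1-3\eps)|z|^2-1 .
\]
Averaging proves the lemma with $B=2B_0+1$.

\end{document}
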